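# Pruned Polyhedron Attention: Matching Two-hidden-layer ReLU Networks with High Probability at Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network can be unfolded into an oblique decision tree, but the unfolding enumerates activation patterns and can have exponential size. Zhu et al. used it to show that their Polyhedron Attention Module (PAM), an oblique tree with clipped linear gates, can equal a given ReLU network with probability close to one. We show that for two hidden layers the exponential size is unnecessary, provided the tree may be pruned and its real parameters are unrestricted. For every such network of width $m$ on $[0,1]^p$, with arbitrary weights, and every input density bounded by $\rho$, a PAM with $\mathrm{poly}(p,m,\rho/\delta)$ splits gives exactly the same output with probability at least $1-\delta$. For uniform inputs, $p=m$ and $\delta<1/8$, we prove a worst-case lower bound of $\Omega(m\min\{2^m,1/\delta\})$ splits. It is tight up to a polynomial, and up to a constant when $\delta\le2^{-m}$. Polynomial size also suffices for uniform approximation to inverse-polynomial error when the second-layer pre-activations and the later weights are polynomially bounded. This last statement fails for three hidden layers: for a network with a very steep first layer and a suitable product distribution, mean squared error below $1/2$ requires $2^{\Omega(m)}$ splits.

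## 1 Introduction

Trees are often used to explain neural networks, so it matters how large a tree must be to reproduce a network. The standard conversions test one neuron per level [2, 3]. Soft trees, which send an input down several branches with multiplicative weights [4], have been fitted to networks empirically [5].

Zhu et al. [1] introduced PAM, a soft tree whose gates are clipped affine functions. Their Theorem 3 gives, for any ReLU network and bounded inputs with bounded density, PAMs that equal the network with probability tending to one. The proof builds the standard tree and shrinks every buffer until the splits are nearly hard. For two hidden layers of width $m$, this tree has $2^{2m}-1$ splits. We know of no earlier conversion of such networks into hard or soft oblique trees that has subexponential size when the dimension grows with $m$.

We determine, up to a polynomial, how far this size can be reduced. Our contributions are as follows.

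- Every polynomial of a one-hidden-layer network is exactly a PAM of cubic size (Theorem 1). This gives uniform approximation of two-hidden-layer networks, at a cost governed by the ranges of their neurons (Theorem 2).
- For two hidden layers, exact agreement with probability $1-\delta$ is possible at size polynomial in the dimension, the width, the density bound and $1/\delta$, with no condition on the weights (Theorem 3). For uniform inputs, a lower bound matches this up to a polynomial (Theorem 4).
- The uniform approximation result does not extend to three hidden layers, where exponential size can be necessary (Theorem 5).

**Related work.** Our upper bounds adapt tools from circuit complexity. Theorem 1 uses Ben-Or's interpolation argument (see [6]) and Saxena's duality trick [7]. Gupta et al. [8] followed that trick by factorization into linear forms, as we do. The additional step here turns the factors into admissible PAM gates. Theorem 3 removes large weights by the method of Goldmann, Håstad and Razborov [9], in Hofmeister's form [10]. It also rounds inputs under a conditional density bound, as Vardi and Shamir [12] do.

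Theorem 4 follows the idea of finding regions that a small model's hyperplanes miss [13, 14]. The closest result to Theorem 5 is Safran's exponential depth hierarchy for ReLU networks [14]. His proof eliminates a layer on such regions. A PAM can still be a polynomial of high degree there, so we use a rank argument instead. It combines the classical hardness of the inner product function [15, 16] with the dominance of a single monomial at logarithmic scale [17].

## 2 Pruned PAMs and Their Size

Let $\Omega=[0,1]^p$ and $s(t)=\max(\min(t,1),0)$. Identities between functions of $\mathbf x$ are meant on $\Omega$. The letter $C$ denotes absolute constants.

In [1], an internal node $i$ contributes the factor $2U_i\,s(\ell_i(\mathbf x))$ to its left subtree and $2U_i(1-s(\ell_i(\mathbf x)))$ to its right subtree. Here $U_i>0$ is the buffer width and $\ell_i(\mathbf x)=(W_i\mathbf x+b_i+U_i)/(2U_i)$. After absorbing the constants $2U_i$ into the value functions, a PAM is

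$$f_{PAM}(\mathbf x)=\sum_n V_n(\mathbf x)\prod_{i\in\mathcal P^l_n}s(\ell_i(\mathbf x))\prod_{i\in\mathcal P^r_n}\big(1-s(\ell_i(\mathbf x))\big).\tag{1}$$

The sum runs over the nodes of a binary tree. The sets $\mathcal P_n^l$ and $\mathcal P_n^r$ contain the ancestors at which the path to $n$ turns left and right. The functions $\ell_i$ and $V_n$ are arbitrary affine functions, possibly constant. We call $s(\ell_i)$ a *gate*.

The *size* $S$ is the number of internal nodes, or splits. The tree has $2S+1$ nodes and $O(pS)$ parameters. Its leaves may lie at different depths. Equivalently, we take a complete tree as in [1] and do not store the splits below which all values vanish. Our upper bounds need this pruning. Our lower bounds hold with or without it.

A *ReLU sum with $m$ terms* is a function $\sum_{i=1}^m c_i\,\mathrm{ReLU}(\ell_i)$ with affine $\ell_i$. A network with two hidden layers of width $m$ has the form

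$$f_{\rm DNN}=v_0+\sum_{k=1}^m v_k\,\mathrm{ReLU}(g_k),\qquad g_k=c_{k0}+\sum_{i=1}^m c_{ki}\,\mathrm{ReLU}(\ell_i).\tag{2}$$

Each $g_k$ is a ReLU sum with $m+1$ terms.

## 3 A PAM Evaluates Polynomials of a Hidden Layer

A gate with a wide buffer can be placed so that only its upper clipping acts on $\Omega$. If $B>0$, $\ell\le B$ on $\Omega$ and $-1/B\le\kappa\le0$, then

$$s(1+\kappa\ell)=1+\kappa\,\mathrm{ReLU}(\ell).\tag{3}$$

One path of $k$ such gates computes $\prod_{j\le k}(1+\kappa_j\mathrm{ReLU}(\ell_j))$, which contains all $2^k$ interactions among these neurons. A few such paths suffice to isolate the interactions we need.

**Theorem 1** *If $g$ is a ReLU sum with $m$ terms and $h$ is a real polynomial of degree at most $D$, where $D\ge1$, then $h(g(\mathbf x))$ is a PAM of size at most $12(mD)^3$.*

The proof is in Appendix A. Taking $h$ close to ReLU gives the next result (Appendix B).

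**Theorem 2** *For the network in Eq. 2, let $A=\sum_{k=1}^m|v_k|\max_\Omega|g_k|$. For every $\epsilon>0$, some PAM of size at most $Cm^4(1+A/\epsilon)^3$ satisfies $\max_\Omega|f_{PAM}-f_{\rm DNN}|\le\epsilon$.*

The hidden-layer weights enter only through the ranges of the $g_k$. In particular, the first layer may be arbitrarily steep.

## 4 Exact Agreement for Two Hidden Layers

We now return to the criterion of [1], equality with high probability. Here the dependence on the weights disappears entirely.

**Assumption 1** *The input lies in $\Omega$, and for every $j$ the conditional law of $x_j$ given the other features has density at most $\rho$.*

Necessarily $\rho\ge1$. The assumption covers independent features with densities at most $\rho$, even though their joint density may reach $\rho^p$.

**Theorem 3** *Under Assumption 1, for every network in Eq. 2 and every $\delta\in(0,1)$, there is a PAM with*

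$$Pr\big(f_{PAM}(\mathbf x)=f_{\rm DNN}(\mathbf x)\big)\ge1-\delta\quad\text{and size}\quad S\le\min\big\{(2pm\rho/\delta)^C,\ 3m2^m\big\}.$$

*The same conclusion holds if, in place of Assumption 1, the input has joint density at most $\rho$ on $\Omega$.*

Since $\mathrm{ReLU}(g_k)=g_k\mathbb 1(g_k>0)$, the task is to compute the indicators exactly. Appendix C expresses each of them, outside a small event, through sums of steps that take only polynomially many values. Any function of such a sum is a polynomial of it, so Theorem 1 applies.

The polynomial dependence on $1/\delta$ is necessary until the size reaches order $m2^m$ (Appendix D).

**Theorem 4** *For every $m\ge2$ there is a network as in Eq. 2, with $p=m$ and all weights and offsets in $[-1,1]$, that has the following property. If $\mathbf x$ is uniform on $\Omega$ and $0<\delta<1/8$, every PAM that equals the network with probability at least $1-\delta$ has size*

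$$S\ge\frac m{320}\min\{2^m,1/\delta\}.$$

Put $\mu=m\min\{2^m,1/\delta\}$. In the setting of Theorem 4, the worst-case size lies between $\mu/320$ and $\mu^C$. When $\delta\le2^{-m}$, it is $\Theta(m2^m)$.

**Remark 1** For the same network, a tree with hard splits and affine leaves needs at least $(1/2-\delta)2^{m-1}$ leaves, by a count of linear regions (Appendix D). At fixed $\delta<1/2$, soft gates therefore give an exponential saving over every such tree.

## 5 A Third Hidden Layer

Theorem 2 gives polynomial size under every input distribution when the second-layer pre-activations, the later weights and $1/\epsilon$ are polynomially bounded. The same conditions do not suffice with one more layer.

**Theorem 5** *For every $k\ge3$ there are a ReLU network $f_{\rm DNN}:[0,1]^{2k}\to[-1,1]$, with three hidden layers of width at most $4k$, and a product distribution with bounded density, such that:*

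1. *the second-layer pre-activations lie in $[-1,1]$ on the whole cube, all later weights have modulus at most $4$, and all later offsets have modulus at most $k$;*
2. *every PAM of size less than $2^{k-3}$ satisfies $\mathbb E\,(f_{PAM}(\mathbf x)-f_{\rm DNN}(\mathbf x))^2\ge1/2$.*

The proof (Appendix E) uses the constant effect $\phi_\varnothing$ from the interpretation method of [1], that is, the constant term of the PAM's local polynomial. When the features have very different magnitudes, the constant effects of a small PAM form a matrix of low rank. The first-layer weights and the density bound in this example are as large as $\exp(2^{O(k^2)})$.

## 6 Conclusion

For two hidden layers, the exponential tree behind Theorem 3 of [1] can be replaced by a pruned tree of polynomial size. These are results about expressive power in exact arithmetic. The exponent in Theorem 3 is large, and the constructions rely on cancellation between values that may be very large.

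We leave open whether Theorem 3 extends to three hidden layers. Theorem 5 does not decide this, because its density bound is too large. No bound polynomial in the depth is possible. The sawtooth network with $L$ hidden layers [13] has $2^L$ distinct affine pieces of equal length on $[0,1]$, while a univariate PAM has at most $2S+1$ polynomial pieces. The two therefore agree on a set of length at most $(2S+1)2^{-L}$.

# Appendixes

## A Proof of Theorem 1

We begin with two lemmas.

**Lemma 1** *(i) A product of $k$ gates is a PAM of size $k$. (ii) A linear combination of $r$ PAMs of sizes $S_1,\dots,S_r$ is a PAM of size at most $\sum_jS_j+r-1$. (iii) If $F$ is a PAM of size $S$ and $g$ is a ReLU sum with $m$ terms, then $gF$ is a PAM of size at most $m(S+2)$.*

*Proof:* Joining $F_1$ and $F_2$ under a new root gives $s(\ell)F_1+(1-s(\ell))F_2$. With $F_2=0$, this multiplies $F_1$ by a gate, which proves (i). Taking $\ell\equiv1/2$ and rescaling the value functions proves (ii). For (iii), write $\mathrm{ReLU}(\ell)=Bs(\ell/B)$, where $B>0$ bounds $\ell$ on $\Omega$. Each term of $gF$ then has size $S+1$, and (ii) applies. □

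**Lemma 2** *For real affine functions $\ell_1,\dots,\ell_k$ and complex numbers $c_1,\dots,c_k$, the real part of $\prod_j(1+c_j\mathrm{ReLU}(\ell_j))$ is a real linear combination of $2k+1$ products of $k$ gates.*

*Proof:* Choose $B>0$ with all $\ell_j\le B$ on $\Omega$, and put $\beta=1/(2B)$. Define

$$\kappa_j(t)=-\beta+t\operatorname{Im}c_j-t^2(\operatorname{Re}c_j+\beta),\qquad\Phi(t,\mathbf x)=\prod_{j=1}^k\big(1+\kappa_j(t)\mathrm{ReLU}(\ell_j(\mathbf x))\big).$$

Each $\kappa_j$ has real coefficients, with $\kappa_j(0)=-\beta$ and $\kappa_j(\sqrt{-1})=c_j$. Choose distinct reals $t_0,\dots,t_{2k}$ so close to zero that all $\kappa_j(t_u)$ lie in $[-1/B,0]$. By Eq. 3, each $\Phi(t_u,\cdot)$ is a product of $k$ gates.

The degree of $\Phi$ in $t$ is at most $2k$. Lagrange interpolation therefore gives $\Phi(\sqrt{-1},\mathbf x)=\sum_u\lambda_u\Phi(t_u,\mathbf x)$, with complex $\lambda_u$ independent of $\mathbf x$. Take real parts. □

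*Proof of Theorem 1:* Let $g=\sum_ic_i\mathrm{ReLU}(\ell_i)$, $h(t)=\sum_{d\le D}h_dt^d$ and $k=mD$. Factor the truncated exponential over $\mathbb C$:

$$E(t)=\sum_{d=0}^D\frac{t^d}{d!}=\prod_{j=1}^D(1+\omega_jt).$$

The polynomial $\Psi(z,\mathbf x)=\prod_iE(zc_i\mathrm{ReLU}(\ell_i(\mathbf x)))$ has degree at most $k$ in $z$. It agrees with the series of $e^{zg(\mathbf x)}$ through order $D$. Writing $[z^d]$ for the coefficient of $z^d$, we obtain

$$h(g(\mathbf x))=\sum_{d=0}^Dh_d\,d!\,[z^d]\Psi(z,\mathbf x).$$

By interpolation, the right side is a real linear combination of $\Psi(0,\mathbf x),\dots,\Psi(k,\mathbf x)$, with coefficients independent of $\mathbf x$. Each of these functions is real and is a product of $k$ factors as in Lemma 2. Hence $h(g)$ is a linear combination of $(k+1)(2k+1)$ products of $k$ gates. By Lemma 1, it is a PAM of size at most $(k+1)^2(2k+1)\le12k^3$. □

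## B Proof of Theorem 2

*Proof:* By Jackson's theorem, for every $D\ge1$ some polynomial $h$ of degree at most $D$ is within $C/D$ of ReLU on $[-1,1]$. Put $B_k=\max_\Omega|g_k|$ and discard the neurons with $B_k=0$. The function

$$v_0+\sum_kv_kB_k\,h(g_k/B_k)$$

is within $CA/D$ of $f_{\rm DNN}$. By Theorem 1 and Lemma 1, it is a PAM of size at most $m\big(12(m+1)^3D^3+1\big)$. Take $D=1+\lfloor CA/\epsilon\rfloor$. □

## C Proof of Theorem 3

Assumption 1 holds in the four lemmas below, and $\delta\in(0,1)$. A PAM *computes $F$ with error $\delta$* if it equals $F(\mathbf x)$ with probability at least $1-\delta$.

A *step sum of length $R$* is a function $\sum_{i=1}^R\pm\mathbb 1(\ell_i>0)$. A *wedge* is a function $\mathbb 1(u>0)\mathbb 1(v>0)$. Here $\ell_i,u,v$ are affine and may be constant. Sums may contain repeated terms.

**Lemma 3** *If $H$ is a step sum of length $R$, then every function $\psi(H)$ is computed with error $\delta$ by a PAM of size at most $96R^6$.*

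*Proof:* Replace each $\mathbb 1(\ell_i>0)$ by $\mathrm{ReLU}(\ell_i/\eta)-\mathrm{ReLU}(\ell_i/\eta-1)$. The resulting ReLU sum $g$ has $2R$ terms. It equals $H$ unless $0<\ell_i<\eta$ for some $i$, and the probability of that event tends to zero with $\eta$.

The sum $H$ takes at most $R+1$ values. Let $h$ interpolate $\psi$ on them with degree at most $R$, and apply Theorem 1 to $h(g)$. □

**Lemma 4** *If $G$ is a sum of at most $R$ wedges, where $R\ge1$, then every function $\psi(G)$ is computed with error $\delta$ by a PAM of size at most $(2pR\rho/\delta)^C$.*

*Proof:* We construct a step sum that determines $G$ with high probability.

Rescale each affine function $u$ in the wedges so that $\max_\Omega|u|=1$, replacing the zero function by $-1$. Write $u=\mathbf w\cdot\mathbf x+b$. If $\|\mathbf w\|_1\le1/2$, then $|u|\ge1/2$ on $\Omega$. Otherwise some $|w_j|$ exceeds $1/(2p)$, and we condition on the other features. In both cases,

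$$Pr(|u|<\gamma)\le4p\rho\gamma\qquad(0<\gamma\le1/2).$$

Set $\gamma=\delta/(16p\rho R)$. The event $\mathcal E$ that all these affine functions have modulus at least $\gamma$ has probability at least $1-\delta/2$.

Let $d=\lceil16\pi R/\gamma\rceil$. Let $\varphi$ be the Fejér mean, of degree less than $d$, of the $2\pi$-periodic indicator of $(0,\pi)$. Then $0\le\varphi\le1$, and its Fourier coefficients have modulus at most one. The Fejér kernel is nonnegative, has mean one, and is at most $\pi^2/(dt^2)$ for $0<|t|\le\pi$. Consequently,

$$|\varphi(t)-\mathbb 1(t>0)|\le\frac\pi{d\gamma}\qquad(\gamma\le|t|\le1).$$

Replace each wedge by $\varphi(u)\varphi(v)$. On $\mathcal E$, this changes $G$ by at most $2\pi R/(d\gamma)\le1/8$. Expanding the products and taking real parts writes the new function as a sum of at most $J=4d^2R$ terms $\lambda\cos\ell(\mathbf x)$. In each term, $0\le\lambda\le1$, $\ell$ is affine, and $|\ell|\le6d$ on $\Omega$.

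Put $K=16J$. For each term define

$$Q(t)=\lfloor K\lambda\cos(a/K)\rfloor\quad\text{for }a/K<t\le(a+1)/K,\quad a\in\mathbb Z.$$

Then $|Q(t)/K-\lambda\cos t|\le2/K$, and all jumps of $Q$ belong to $\{-1,0,1\}$. Thus $Q(\ell(\mathbf x))$ is a constant plus a step sum of length at most $12dK$.

Adding the terms gives a constant $H_0$ and a step sum $H$ of length at most $12dKJ$ with

$$|(H+H_0)/K-G|\le1/8+2J/K=1/4\quad\text{on }\mathcal E.$$

Since $G$ is an integer, $H$ determines it on $\mathcal E$. Apply Lemma 3 with error $\delta/2$. The length of $H$ is polynomial in $pR\rho/\delta$. □

The next lemma removes the dependence on the weights. Its decomposition and its use of a random prime follow [9, 10].

**Lemma 5** *For wedges $z_1,\dots,z_N$ and any $\mathbf w\in\mathbb R^N$, the function $\mathbb 1(\sum_iw_iz_i>0)$ is computed with error $\delta$ by a PAM of size at most $(2pN\rho/\delta)^C$.*

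*Proof:* We first make the weights integers, by the classical argument of [11]. For each $\mathbf z\in\{0,1\}^N$, impose $\mathbf w'\cdot\mathbf z\ge1$ if $\mathbf w\cdot\mathbf z>0$, and $\mathbf w'\cdot\mathbf z\le0$ otherwise. The resulting polyhedron contains a multiple of $\mathbf w$ and contains no line, so it has a vertex. By Cramer's rule, a positive integer multiple of that vertex has integer entries of modulus at most $N!$. We may therefore assume $w_i\in\mathbb Z$ and $|w_i|<2^\Lambda$, where $\Lambda=N^2$.

Define

$$L_k=\sum_i\lfloor w_i/2^k\rfloor z_i\quad(0\le k\le\Lambda),\qquad R_k=L_{k-1}-2L_k\quad(1\le k\le\Lambda).$$

The coefficients of $R_k$ are zero or one, so $0\le R_k\le N$. Also $L_\Lambda\le0$, and $L_k>0$ implies $L_{k-1}>0$. Therefore

$$\mathbb 1(L_0>0)=\sum_{k=1}^\Lambda\mathbb 1(L_{k-1}>0\ge L_k)=\sum_{k=1}^\Lambda\sum_{a=0}^N\mathbb 1(L_k+a=0)\,\mathbb 1(R_k>2a).\tag{4}$$

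Each integer $L_k+a$ has modulus at most $N2^\Lambda+N\le2^{3\Lambda}$. If nonzero, it has at most $3\Lambda$ prime divisors. Choose $q$ uniformly among the first $P=\lceil6\Lambda^2(N+1)/\delta\rceil$ primes. For each fixed input, the probability that $q$ divides some nonzero $L_k+a$ in Eq. 4 is at most $\delta/2$.

By averaging, we can fix one prime $q$ for which this happens on a set of inputs of probability at most $\delta/2$. Outside that set, every test $L_k+a=0$ in Eq. 4 can be made modulo $q$. Chebyshev's estimate gives $q=O(P^2)$.

Let $\bar L_k$ be $L_k$ with its coefficients reduced modulo $q$ to $\{0,\dots,q-1\}$, and set

$$G_k=R_k+(N+1)\bar L_k.$$

This is a sum of at most $N(N+1)q$ wedges. Its value determines both $R_k$ and $\bar L_k$, so the modified inner sum in Eq. 4 is a function of $G_k$. Apply Lemma 4 with error $\delta/(2\Lambda)$ for each $k$, and add the results by Lemma 1. □

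**Lemma 6** *If $g$ is a ReLU sum with $m$ terms, then $\mathbb 1(g>0)$ is computed with error $\delta$ by a PAM of size at most $(2pm\rho/\delta)^C$.*

*Proof:* Write $g=\sum_ic_i\mathrm{ReLU}(\ell_i)$ with $\ell_i=W_i\mathbf x+b_i$. Let $M=\lceil2p\rho(2m+1)/\delta\rceil$, and round the features by

$$y_j=\frac1M\sum_{a=1}^M\mathbb 1(x_j>a/M),\qquad\text{so that }0\le x_j-y_j\le1/M.$$

Let $\chi$ be the vector of indicators $\mathbb 1(\ell_1>0),\dots,\mathbb 1(\ell_m>0),\mathbb 1(g>0)$. We claim that $Pr(\chi(\mathbf x)\ne\chi(\mathbf y))\le\delta/2$.

Put $\mathbf x^{(j)}=(y_1,\dots,y_j,x_{j+1},\dots,x_p)$, and condition on all features except $x_j$. Then $\mathbf x^{(j-1)}$ and $\mathbf x^{(j)}$ lie on a fixed line parallel to the $j$-th axis. The $\ell_i$ that are nonconstant on this line have at most $m$ zeros in total. On each of the at most $m+1$ remaining intervals, $g$ is affine, so it is constant or has at most one zero.

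Hence $\chi$ is locally constant on the line outside a set $Z$ of at most $2m+1$ points. Its values at $\mathbf x^{(j-1)}$ and $\mathbf x^{(j)}$ can differ only if $x_j\in Z+[0,1/M]$. This has probability at most $\rho(2m+1)/M$. Summing over $j$ proves the claim.

When $\chi(\mathbf x)=\chi(\mathbf y)$, we have $\mathbb 1(g(\mathbf x)>0)=\mathbb 1(g(\mathbf y)>0)$ and

$$g(\mathbf y)=\sum_{i=1}^mc_i\,\mathbb 1(\ell_i(\mathbf x)>0)\Big(b_i+\sum_{j=1}^p\sum_{a=1}^M\frac{W_{ij}}M\,\mathbb 1(x_j>a/M)\Big).$$

The right side is a linear combination of $m(pM+1)$ wedges in $\mathbf x$. Apply Lemma 5 with error $\delta/2$. □

*Proof of Theorem 3:* By Lemma 6, choose a PAM $F_k$ that computes $\mathbb 1(g_k>0)$ with error $\delta/m$. Then $v_0+\sum_kv_kg_kF_k$ computes $f_{\rm DNN}$ with error $\delta$. By Lemma 1, it is a PAM of size at most $(2pm\rho/\delta)^C$.

For the second bound, take a complete tree with $m$ levels of splits, using the gate $s(\ell_i/\eta)$ throughout level $i$. Each leaf corresponds to a first-layer activation pattern, and substituting this pattern makes every $g_k$ affine. Attach to the leaf the resulting function $v_0+\sum_kv_k\mathrm{ReLU}(g_k)$, which has size at most $2m$ by Lemma 1(iii). The total size is at most $3m2^m$. The output is correct unless $0<\ell_i<\eta$ for some $i$, which has probability at most $\delta$ for small $\eta$.

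Finally, if the joint density is at most $\rho$, apply the result to the uniform distribution with error $\delta/\rho$. □

## D Proof of Theorem 4

*Proof:* Write the input as $(\mathbf x',y)$ with $\mathbf x'\in[0,1]^{m-1}$, and define

$$t(\mathbf x')=\frac1{2m}\sum_{i=1}^{m-1}\mathrm{ReLU}\big(x_i-\tfrac12\big),\qquad f_{\rm DNN}=\sum_{k=1}^m\mathrm{ReLU}\Big(\mathrm{ReLU}(y)-t(\mathbf x')-\frac k{2m}\Big).$$

Consider a PAM with error at most $\delta$. We may assume that its size satisfies $S\le m2^m/16$. Put $\eta=\min\{1/(4m),1/(160S)\}$, where $1/0=\infty$.

For fixed $\mathbf x'$, call the open intervals of radius $\eta$ around the $m$ points $t(\mathbf x')+k/(2m)$ *windows*. They are disjoint, and they lie in $[0,1]$ because $0\le t\le1/4$.

For each gate whose affine function $\ell_i$ depends on $y$, the equations $\ell_i=0$ and $\ell_i=1$ define graphs $y=\lambda(\mathbf x')$ of affine functions. There are at most $2S$ such graphs. A window is *blocked* if it contains one of the points $\lambda(\mathbf x')$. On an unblocked window, the PAM is one polynomial in $y$, while the network equals two different affine functions on the two halves. They therefore disagree on a subset of length at least $\eta$.

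Fix one graph $\lambda$. It blocks at most one window, and only when $\lambda-t$ is within $\eta$ of the lattice $\frac1{2m}\mathbb Z$. Divide $[0,1]^{m-1}$ into $2^{m-1}$ cubes of side $1/2$. The function $\lambda-t$ is affine on each cube, and its two possible slopes in $x_i$ differ by $1/(2m)$. So on all cubes but at most one, some slope has modulus at least $1/(4m)$.

Condition on such a cube and on the features other than the one with this slope. Then $\lambda-t$ is uniform on an interval of length $b\ge1/(8m)$. At most $2mb+1$ periods of the lattice cover this interval, so the conditional probability of blocking is at most $2\eta(2mb+1)/b\le20m\eta$.

The expected number of blocked windows is thus at most

$$2S\big(2^{1-m}+20m\eta\big)\le\frac m4+\frac m4=\frac m2.$$

It follows that $\delta\ge m\eta/2=\min\{1/8,\ m/(320S)\}$. Since $\delta<1/8$, we get $S\ge m/(320\delta)$. □

*Proof of Remark 1:* The set $\{f_{\rm DNN}>0\}$ has volume at least $1/2$. On it, the gradient determines both the cube containing $\mathbf x'$ and the number of active second-layer neurons. One affine function therefore agrees with the network on a part of this set of volume at most $2^{1-m}$. The leaves together must account for volume at least $1/2-\delta$. □

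## E Proof of Theorem 5

*Proof:* We use the centered features $\boldsymbol\xi=2\mathbf x-\mathbf 1\in[-1,1]^{2k}$. This change of variables preserves the size of a PAM. Set

$$K=2^{2k^2},\qquad\Lambda=10K,\qquad T=90K^4\ln\Lambda.$$

**The example.** Let $\xi_j=\sigma_je^{-\tau_j}$, where the $\sigma_j$ are uniform signs, the $\tau_j$ are uniform on $[0,T]$, and all are independent. This product distribution has bounded density. Define

$$u_j=\mathrm{ReLU}(e^T\xi_j)-\mathrm{ReLU}(e^T\xi_j-1),\qquad N=\sum_{j=1}^k\mathrm{ReLU}(u_j+u_{k+j}-1),$$

$$f_{\rm DNN}=1-2\,\mathrm{ReLU}(N)+4\sum_{j=1}^{k-1}(-1)^{j+1}\mathrm{ReLU}(N-j).$$

Everywhere, $u_j\in[0,1]$ and $N\in[0,k]$. The last formula linearly interpolates $(-1)^N$ between the integers. This proves $|f_{\rm DNN}|\le1$ and property 1.

On the support, $u_j=\mathbb 1(\sigma_j=1)$, so $f_{\rm DNN}=(-1)^{\sum_ju_ju_{k+j}}$. Index rows by the first $k$ signs and columns by the last $k$. These values form a Hadamard matrix $H$, whose $2^k$ singular values all equal $2^{k/2}$.

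**Separating the monomials.** Fix a PAM of size $S<2^{k-3}$. At a point $\boldsymbol\xi$, each gate is in one of the states $\ell_i\le0$, $0<\ell_i<1$ or $\ell_i\ge1$. Replacing it in Eq. 1 by $0$, $\ell_i$ or $1$, respectively, gives a local polynomial $P_{\boldsymbol\xi}$ with $P_{\boldsymbol\xi}(\boldsymbol\xi)=f_{PAM}(\boldsymbol\xi)$. Its degree is at most $S+1$, so it has at most $(S+2)^{2k}\le K$ terms.

The hyperplanes $\ell_i=0$ and $\ell_i=1$, for nonconstant $\ell_i$, cut space into at most $(2S+1)^{2k}\le K$ open regions. Let $\mathcal M$ consist of the constant $1$, the nonzero terms of the local polynomials of these regions, and the nonzero terms of all $\ell_i$ and $\ell_i-1$. Terms include their coefficients. Then $|\mathcal M|\le3K^2$.

The modulus of a term depends on $\boldsymbol\tau$ but not on $\boldsymbol\sigma$. Call $\boldsymbol\tau$ *separated* if, for any two members of $\mathcal M$ with different exponent vectors, the ratio of their moduli lies outside $[1/\Lambda,\Lambda]$. The logarithm of such a ratio is affine in $\boldsymbol\tau$, with a nonzero integer slope in some coordinate. One pair therefore fails with probability at most $2\ln\Lambda/T$, and

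$$Pr(\boldsymbol\tau\text{ is separated})\ge1-9K^4\ln\Lambda/T=0.9.\tag{5}$$

Fix a separated $\boldsymbol\tau$. In each nonzero polynomial considered above, the moduli of all terms but the largest add up to at most $K/\Lambda=1/10$ of the modulus of the largest.

**The constant effects have low rank.** For a nonconstant $\ell_i$, let $j(i)$ be the coordinate of its largest nonconstant term. Each of $\ell_i$ and $\ell_i-1$ is nonzero at $\boldsymbol\xi$ and has the sign of its largest term. That term is either the constant term or the term in $\xi_{j(i)}$, and $\boldsymbol\tau$ alone decides which. Hence $\boldsymbol\xi$ lies in an open region for every $\boldsymbol\sigma$, and the state of gate $i$ depends only on $\sigma_{j(i)}$. A constant gate has a fixed state.

Define $M(\boldsymbol\sigma)=P_{\boldsymbol\xi}(\mathbf 0)$. By Eq. 1, each node contributes to $M$ a constant times a product of functions of single signs. Such a product is a matrix of rank at most one. Therefore $\operatorname{rank}M\le2S+1\le2^{k-2}$, and the Eckart–Young theorem gives

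$$4^{-k}\|H-M\|_F^2\ge4^{-k}(2^k-2^{k-2})\,2^k=3/4.\tag{6}$$

**From constant effects to outputs.** Since $1\in\mathcal M$, every nonconstant term has modulus above $\Lambda$ or below $1/\Lambda$. There are two cases.

Suppose that for some $\boldsymbol\sigma$, the polynomial $P_{\boldsymbol\xi}$ has a nonconstant term of modulus above $\Lambda$. Then $|f_{PAM}(\boldsymbol\xi)|\ge0.9\Lambda=9K$. This one sign vector contributes at least $4^{-k}(9K-1)^2\ge1$ to the mean squared error conditional on $\boldsymbol\tau$.

Otherwise, $|f_{PAM}(\boldsymbol\xi)-M(\boldsymbol\sigma)|\le K/\Lambda=0.1$ for every $\boldsymbol\sigma$. By Eq. 6 and the triangle inequality, the conditional mean squared error is at least $(\sqrt3/2-0.1)^2>0.58$.

In both cases the conditional error exceeds $0.58$. By Eq. 5, the total mean squared error is at least $0.9\cdot0.58>1/2$. □
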